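\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\reg}{\mathit{Reg}}
\newcommand{\dist}{\operatorname{dist}}

\title{Minimax Lower Bounds for Multi-armed Bandit\\ with Slots of Unequal Value and Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits with non-equivalent multiple plays in which every slot has its own value and its own Gaussian noise level. For arbitrary such slots and every horizon $T$, we prove a lower bound for the worst-case regret and give a polynomial-time algorithm that attains it up to logarithmic factors. For slot values $k^{-\beta}$, $\beta\ge1$, and a common noise level, the optimal regret grows as $T^{2\beta/(4\beta-1)}$ over a polynomially long range of horizons, and ranking by upper confidence bounds is polynomially worse.
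\end{abstract}

\section{Introduction}
In a multi-armed bandit with multiple plays~\cite{AVW}, an agent repeatedly selects $m$ out of $N$ arms and learns from their rewards. Vorobev and Gusev~\cite{VG} studied the version in which the arms are placed into slots and the reward distribution depends on the slot. A slot then has two characteristics: how much it pays for a good arm, and how much it reveals about the arm. Theorem~1 of~\cite{VG} reflects both. It bounds the coefficient of $\log T$ in the regret from below by charging each irrelevant arm the smallest ratio of regret to information offered by any slot.

Two questions remain after~\cite{VG}. First, the algorithm given there covers only slots whose information is proportional to their value, and then the last slot is always the cheapest place to explore. Second, the bound concerns a fixed instance as $T\to\infty$. In that limit the cheapest slot has room for all the exploration, and ordering the relevant arms is free. Neither is true at a finite horizon. We ask how large a lower bound can be proved at a given horizon when value and information are unrelated.

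The asymptotic theory has been developed further. Lagr\'ee et al.~\cite{LVC} showed that the best slot for exploration need not be the last one in the position-based model, and asymptotically optimal algorithms appear in~\cite{KHT,CMP}. Worst-case regret is understood for equivalent slots, where it is of order $\sqrt{mNT}$ if $N\ge2m$~\cite{ABL,TopRank}; see~\cite{ZLW,CMOSS} for larger $m$. For unequal values $w_k\le1$ and equally informative slots, \cite{KWAV} gives an upper bound with leading term $O((NT\log T\sum_kw_k)^{1/2})$. With a single play, finite-time lower bounds for unequal noise levels are proved in~\cite{WGS} and matched when all finite variances coincide. Transitions between $T^{2/3}$ and $\sqrt T$ are known for sparse linear bandits~\cite{HLW} and feedback graphs~\cite{KC}, and optimism is known to overlook informative actions~\cite{RVR,LS,KK}. The decision-estimation coefficient~\cite{FKQR,FGH} applies to our problem, but the gap between its general upper and lower bounds grows with the metric entropy of the model class, which is at least of order $N$ here. We know of no earlier bounds that match for general slots.

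In this paper, we determine the minimax regret up to logarithmic factors for all values and precisions of Gaussian slots, all $N$, and all $T$. Section~\ref{sec:form} describes the model. Section~\ref{sec:lower} gives the lower bound, in which an assignment problem takes the place of the minimum over slots from~\cite{VG}, and evaluates it in closed form in two cases. Every exponent of $T$ in $(1/2,2/3]$ turns out to occur even when all slots have the same noise. The authors of~\cite{VG} also questioned the practice of ranking arms by one exploration score. We show that, for optimistic scores, it can cost a factor of $m^{1/3}$ up to logarithms. Section~\ref{sec:alg} presents an algorithm with two scores per arm which shows that our lower bound can be improved by logarithmic factors at most.

\section{Problem Formalization}\label{sec:form}
There are $N\ge2$ arms with unknown parameters $\mu\in[0,1]^N$ and $m\le N$ slots. We work with the following Gaussian case of the decomposition condition of~\cite{VG}.

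\begin{assump}\label{as:gauss}
Gaussian slots: slot $k$ has a known value $w_k$ and a known precision $q_k\in[0,1]$, where $w_1\ge\dots\ge w_m\ge0$. If it holds arm $j$ at step $t$, it yields expected reward $w_k\mu_j$ and the observation $Y_{t,k}=\sqrt{q_k}\,\mu_j+\xi_{t,k}$. The $\xi_{t,k}$ are independent standard normal variables, and nothing else is observed.
\end{assump}

For example, observing a reward $w_k\mu_j+\sigma_k\xi_{t,k}$ with $\sigma_k\ge w_k$ corresponds to $q_k=w_k^2/\sigma_k^2$. The analogue of the factorization condition of~\cite{VG} is $q_k=w_k$. Assumption~\ref{as:gauss} is in force throughout, and the precisions need not be monotone.

We add empty slots $m+1,\dots,N$ with $w_k=q_k=0$. A \emph{list} is then a permutation $\pi$ of $[N]=\{1,\dots,N\}$, where $\pi(k)$ is the arm in slot $k$. A strategy may randomize and may depend on $T$. If it plays the lists $\pi_1,\dots,\pi_T$, we put
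\[
\reg_\mu(\pi)=\max_{\pi'}\sum_kw_k\mu_{\pi'(k)}-\sum_kw_k\mu_{\pi(k)},\qquad
\Reg_T(\mu)=\E\sum_{t=1}^T\reg_\mu(\pi_t).
\]
The \emph{minimax regret} $\Reg_T^*$ is the infimum of $\sup_\mu\Reg_T(\mu)$ over all strategies. The \emph{information} collected on arm $j$ before step $t$ is $I_t(j)=\sum_{s<t}q_{\pi_s^{-1}(j)}$. We write $x_+=\max\{x,0\}$ and $\{\mu>y\}=\{j:\mu_j>y\}$.

\section{Lower Bounds for Regret}\label{sec:lower}
We need two definitions. The \emph{spread} of an interval of slots $K=\{a+1,\dots,b\}$ is
\[
D(K)=\sum_{1\le r\le|K|/2}(w_{a+r}-w_{b+1-r})=\sum_{a<k<b}(w_k-w_{k+1})\min\{k-a,b-k\}.
\]
It is the value of the upper half of $K$ minus the value of the lower half. By the second expression, it is monotone under inclusion. We put $D_0=D([N])$.

A \emph{staircase} $\mathcal S$ is an ordered partition of the arms into nonempty groups $J_1,J_2,\dots$, each with a height $\ell_i$ and a radius $g_i\ge0$, such that the segments $[\ell_i-g_i,\ell_i+g_i]$ lie in $[0,1]$ and $\ell_i-g_i\ge\ell_{i+1}+g_{i+1}$. A \emph{home list} shows $J_1$ first, then $J_2$, and so on. Let $K_i$ be the interval of slots it gives to $J_i$, and let $\ell\in[0,1]^N$ assign to each arm the height of its group. For a list $\pi$, let $\bar q_i(\pi)$ be the average precision of the slots in which $\pi$ places $J_i$. For real $\tau>0$, define
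\begin{equation}\label{eq:C}
\Gamma_\tau(\mathcal S,\pi)=\reg_\ell(\pi)+\sum_ig_iD(K_i)\bigl(1-\tau g_i^2\,\bar q_i(\pi)\bigr),\qquad
\C(\tau)=\tau\,\sup_{\mathcal S}\,\min_\pi\,\Gamma_\tau(\mathcal S,\pi).
\end{equation}

\begin{theorem}\label{th:lower}
For all slots and every $T\ge1$, we have $\Reg_T^*\ge\C(T)/(144\log_2N)$.
\end{theorem}

To read Equation~\ref{eq:C}, suppose the agent knows the staircase but not the positions of the arms within their segments. Group $i$ then loses about $g_iD(K_i)$ per step until its arms have collected information $g_i^{-2}$ each. Moving them to more precise slots speeds this up at the price $\reg_\ell(\pi)$, and all groups compete for the same slots. The form ``regret minus a multiple of information'' follows~\cite{RVR,FKQR}. Here each group has its own multiplier, which lets us avoid a polynomial gap in $N$: Theorem~\ref{th:upper} in Section~\ref{sec:alg} gives $\Reg_T^*=O(\C(T)\log^{5/2}(NT))$.

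We next evaluate $\C(T)$, first for long horizons and then under the following assumption.

\begin{assump}\label{as:common}
Common noise level: $q_k=w_k^2$ for all $k$, $w_1=1$, and $N\ge2m$.
\end{assump}

This is the model in which the agent observes the rewards $w_k\mu_j+\xi_{t,k}$.

\begin{theorem}\label{th:explicit}
(i) Let $w_1>\dots>w_m>0$ and $q_1,\dots,q_m>0$, and let $\bar q(K)$ be the average precision in $K$. For all sufficiently large $T$,
\[
\C(T)=\frac{2\sqrt T}{3\sqrt3}\,\max\sum_{i:\,D(K_i)>0}\frac{D(K_i)}{\sqrt{\bar q(K_i)}},
\]
where the maximum is over partitions of $[N]$ into intervals $K_i$.

(ii) Under Assumption~\ref{as:common}, for every $T\ge N(\sum_kw_k)^2$,
\[
\frac{\Psi}{20\log_2(2T)}\le\C(T)\le4\Psi\log_2N,\qquad\text{where }\ 
\Psi=\max_{k\le m}\,\min\bigl\{\sqrt{kNT},\;N^{1/3}(kw_kT)^{2/3}\bigr\}.
\]
\end{theorem}

Part (i) shows that many groups of positive radius may be needed. Let $m=N$ be divisible by~3, $w_k=(N+1-k)/N$, $q_k=1$ if $3\mid k$, and $q_k=N^{-4}$ otherwise. Any one interval contributes $O(N)$ to the sum, while the pairs of imprecise slots together contribute $N^2/3$. All arms are relevant in this example, so the bound of~\cite{VG} is zero.

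For $w_k=k^{-\beta}$ with $\beta\ge1$, the first term in $\Psi$ increases with $k$, the second does not, and they are equal at $k=(T/N)^{1/(4\beta-1)}$. Hence, under the conditions of part (ii) and up to factors polylogarithmic in $NT$,
\begin{equation}\label{eq:power}
\Reg_T^*\approx\sqrt{NT\min\bigl\{m,\;(T/N)^{1/(4\beta-1)}\bigr\}}.
\end{equation}
For $T\le Nm^{4\beta-1}$ this is $N(T/N)^{2\beta/(4\beta-1)}$. In particular, the values $w_k=1/k$ give $N^{1/3}T^{2/3}$.

We compare this with ranking by upper confidence bounds. For $\lambda\ge1$, call a strategy \emph{$\lambda$-optimistic} if it sorts the arms by decreasing scores $U_t(j)$ and, for every $\mu$, with probability at least $11/12$,
\begin{equation}\label{eq:opt}
\mu_j\le U_t(j)\le\mu_j+\sqrt{\lambda/I_t(j)}\qquad\text{for all $j$ and all $t\le T$}.
\end{equation}
The scores may depend on the whole history. The usual confidence bounds have $\lambda=O(\log(NT))$.

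\begin{theorem}\label{th:optimism}
Let Assumption~\ref{as:common} hold with $w_k=k^{-\beta}$ for $k\le m$, where $\beta\ge1$, and let $T\ge\lambda N$. Every $\lambda$-optimistic strategy satisfies
\[
\sup_\mu\Reg_T(\mu)\ge c_\beta\sqrt{NT\min\bigl\{m,\;(T/(\lambda N))^{1/(2\beta-1)}\bigr\}},
\]
where $c_\beta>0$ depends only on $\beta$.
\end{theorem}

For $\beta=1$ and $T=\lambda Nm$, this bound is of order $T/\sqrt\lambda$. With logarithmic $\lambda$, it exceeds Equation~\ref{eq:power} by $m^{1/3}$ up to logarithms. The reason is that an optimistic strategy stops using the first slots for an arm once the arm is known not to belong there. Yet those slots are the cheapest source of the information needed to fill the lower ones.

The proofs rest on two lemmas. For a list $\pi$ and a set of arms $A$, put
\[
f_\pi(A)=\sum_{k\le|A|}w_k-\sum_{j\in A}w_{\pi^{-1}(j)}\ge0,
\]
so that $f_\pi(\varnothing)=f_\pi([N])=0$.

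\begin{lemma}\label{lem:level}
(i) For $\mu\in[0,1]^N$, we have $\reg_\mu(\pi)=\int_{\mathbb R}f_\pi(\{\mu>y\})\,dy$.

(ii) If $G\subseteq A\subseteq H$, then $f_\pi(A)\le f_\pi(G)+f_\pi(H)+D(\{|G|+1,\dots,|H|\})$. In particular, $\reg_\mu(\pi)\le D_0$.

(iii) Let $G$ and $J$ be disjoint, $h=\lfloor|J|/2\rfloor$, $v_k=w_{|G|+k}$, $A\subseteq J$, and $|A|\le r\le h$ with $r\ge1$. If $M$ arms of $A$ are not among the first $h$ arms of $J$ in $\pi$, then $f_\pi(G\cup A)\ge M(v_r-v_{h+1})$.
\end{lemma}

\noindent\textbf{Proof.}
(i) The reward of $\pi$ is $\int_0^1\sum_{j:\mu_j>y}w_{\pi^{-1}(j)}\,dy$, and a sorted list maximizes the integrand for all $y$ at once.

(ii) Let $P_k=\{\pi(1),\dots,\pi(k)\}$ and $e_k(A)=\min\{|P_k\setminus A|,|A\setminus P_k|\}$. Summation by parts gives $f_\pi(A)=\sum_{k<N}(w_k-w_{k+1})e_k(A)$. Moreover,
\[
|P_k\setminus A|\le|P_k\setminus G|=e_k(G)+(k-|G|)_+,\qquad
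|A\setminus P_k|\le|H\setminus P_k|=e_k(H)+(|H|-k)_+.
\]
Thus $e_k(A)\le e_k(G)+e_k(H)+\min\{(k-|G|)_+,(|H|-k)_+\}$, and we sum over $k$. For the last claim, take $G=\varnothing$ and $H=[N]$ and use (i).

(iii) Swap neighbors that violate the order ``$G$, then $J$, then the rest'' until there are none. Each swap moves an arm of $G$ up or an arm outside $G\cup J$ down, so it does not increase $f_\pi(G\cup A)$. The order within $J$ is preserved. At the end, $f_\pi(G\cup A)=\sum_{k\le|A|}(v_k-v_{i_k})$, where $i_1<i_2<\dots$ are the ranks of the arms of $A$ within $J$. All terms are nonnegative, and $M$ of them have $k\le r$ and $i_k>h$.\qed

\medskip
The second lemma is a version of the standard hidden-arm argument~\cite{ACFS,TopRank}.

\begin{lemma}\label{lem:hidden}
Let $J$ be a set of $n$ arms, $1\le r\le h=\lfloor n/2\rfloor$, and $r'=\lceil r/2\rceil$. Let the arms of $J$ share a fixed parameter, increased by $\gamma$ on a marked set $A\subseteq J$. Under $P^1$ and $P^0$, let $A$ be uniformly random of size $r'$ and $r'-1$ respectively. Let the parameters outside $J$ be independent of $A$, with the same law in both cases. Let $M_t$ count the marked arms that are not among the first $h$ arms of $J$ in $\pi_t$. Then, for any strategy and $t\le T$,
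\[
\E^1M_t\ge r'\Bigl(\frac13-\gamma\sqrt{\nu/3}\Bigr),\qquad\text{where }\ \nu=\frac1n\,\E^0\sum_{j\in J}I_{T+1}(j).
\]
\end{lemma}

\noindent\textbf{Proof.}
Draw a uniform set $A'\subseteq J$ of size $r'-1$, and then a uniform arm $j$ among the remaining $n-r'+1\ge3n/4$ arms of $J$. Averages below are over $A'$, $j$ and the parameters outside $J$. Let $P_A$ be the law of the history when $A$ is marked, and let $E_j$ be the event that $j$ is not among the first $h$ arms of $J$ in $\pi_t$. The average of $P_{A'\cup\{j\}}(E_j)$ equals $\E^1M_t/r'$. The average of $P_{A'}(E_j)$ is at least $1-h/(3n/4)\ge1/3$. By the chain rule, the Kullback--Leibler divergence $\mathrm{KL}(P_{A'},P_{A'\cup\{j\}})$ equals $\gamma^2\E_{A'}I_{T+1}(j)/2$, whose average is at most $2\gamma^2\nu/3$. By the Pinsker and Jensen inequalities, the two average probabilities differ by at most $\gamma\sqrt{\nu/3}$.\qed

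\medskip
\noindent\textbf{Proof of Theorem~\ref{th:lower}.}
Fix a strategy and a staircase. We first construct a random instance and then bound its expected regret.

\textbf{Step 1.} Consider a group $J_i$ with $g_iD(K_i)>0$. Let $v_1\ge\dots\ge v_n$ be the values of the slots in $K_i$, and let $h=\lfloor n/2\rfloor$. Since $v_{n-h}\ge v_{h+1}$,
\[
D(K_i)\le\sum_{r\le h}(v_r-v_{h+1})+\sum_{r\le h}(v_{n-h}-v_{n+1-r}).
\]
Suppose the first sum is at least $D(K_i)/2$. As $\sum_{r\le h}1/r\le\log_2N$, some $r\le h$ satisfies
\begin{equation}\label{eq:r}
r(v_r-v_{h+1})\ge\frac{D(K_i)}{2\log_2N}.
\end{equation}
Choose the size $r'=\lceil r/2\rceil$ or $r'-1$ by a fair coin, and mark a uniform subset $A_i\subseteq J_i$ of that size. Marked arms get the parameter $\ell_i+g_i/3$, and the others get $\ell_i$.

Otherwise the second sum is at least $D(K_i)/2$, and we use the mirror image: marked arms get $\ell_i-g_i/3$, ranks in $J_i$ are counted from the end, and $v_{n-h}-v_{n+1-r}$ replaces $v_r-v_{h+1}$. Lemma~\ref{lem:level}(iii) and Lemma~\ref{lem:hidden} hold in mirrored form with the same proofs, so below we write out the first case only. The groups are treated independently. If $g_iD(K_i)=0$, all arms of $J_i$ get $\ell_i$.

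\textbf{Step 2.} Let $G_i=J_1\cup\dots\cup J_{i-1}$. We apply Lemma~\ref{lem:level}(i) and keep two kinds of disjoint ranges of $y$. On $(\ell_{i+1}+g_{i+1}/3,\,\ell_i-g_i/3)$, we have $\{\mu>y\}=G_{i+1}$. This range has length at least $\frac23(\ell_i-\ell_{i+1})$, so these ranges contribute at least $\frac23\reg_\ell(\pi_t)$ in total.

On $(\ell_i,\ell_i+g_i/3)$, we have $\{\mu>y\}=G_i\cup A_i$. Put $\nu_i=\E\sum_t\bar q_i(\pi_t)$, where the expectation includes the random instance. Since the coin is fair, Lemma~\ref{lem:hidden} applies with $\gamma=g_i/3$ and $\nu\le2\nu_i$. The inequality $\sqrt x\le\frac16+\frac32x$ gives $\gamma\sqrt{\nu/3}\le\frac16(1+g_i^2\nu_i)$, and hence $\E^1M_t\ge\frac r{12}(1-g_i^2\nu_i)_+$. By Lemma~\ref{lem:level}(iii) and Equation~\ref{eq:r}, the expected contribution of this range at each step is at least
\[
\frac{g_i}3\cdot\frac12\cdot\frac r{12}(v_r-v_{h+1})(1-g_i^2\nu_i)_+\ \ge\ \frac{g_iD(K_i)}{144\log_2N}\,(1-g_i^2\nu_i).
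\]
Summing over steps and groups, we obtain
\[
144\log_2N\cdot\sup_\mu\Reg_T(\mu)\ge\E\sum_t\reg_\ell(\pi_t)+T\sum_ig_iD(K_i)(1-g_i^2\nu_i)=\E\sum_t\Gamma_T(\mathcal S,\pi_t).
\]
The right-hand side is at least $T\min_\pi\Gamma_T(\mathcal S,\pi)$, and $\mathcal S$ was arbitrary.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:explicit}.}
For $x>0$, the maximum of $g(1-Tg^2x)$ over $g\ge0$ is $\frac2{3\sqrt3}(Tx)^{-1/2}$, attained at $g=(3Tx)^{-1/2}$.

(i) Taking a home list in Equation~\ref{eq:C} gives the upper estimate. For the converse, fix a maximizing partition and distinct decreasing heights in $(0,1)$. Let $g_i=(3T\bar q(K_i))^{-1/2}$ if $D(K_i)>0$, and $g_i=0$ otherwise. For large $T$ this is a staircase, and the sum in $\Gamma_T$ is $O(T^{-1/2})$ for every list. So, for large $T$, a minimizing list has $\reg_\ell(\pi)=0$. As $w_1>\dots>w_m>0$, such a list gives each of the first $m$ slots to the same group as a home list does. Therefore $\bar q_i(\pi)=\bar q(K_i)$, and equality follows.

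(ii) Note that $T\ge N$, so the term $k=1$ gives $\Psi\ge\sqrt{NT}\ge N$.

\textbf{Upper estimate.} Let $a\le m$ be the largest integer with $\sqrt{aNT}\le\Psi$. Put $W=\sum_{k>a}w_k$ and $p=\frac12(W^2N/T)^{1/3}\le\frac12$. Given a staircase, take a home list and, with probability $p$, swap a uniformly random arm into slot~1. This random list satisfies $\E\reg_\ell(\pi)\le p$ and
\[
\E\bar q_i(\pi)\ge\max\Bigl\{\frac{Q_i}{2|J_i|},\frac pN\Bigr\},\qquad\text{where }\ Q_i=\sum_{k\in K_i}w_k^2.
\]
With $a_i=|K_i\cap[a]|$, we have $D(K_i)\le\sqrt{a_iQ_i}+\sum_{k\in K_i,\,k>a}w_k$. The minimum over lists is at most the expectation, so
\[
T\min_\pi\Gamma_T(\mathcal S,\pi)\le pT+\sum_i\sqrt{2a_i|J_i|T}+W\sqrt{NT/p}\le\sqrt{2aNT}+2N^{1/3}(WT)^{2/3},
\]
where the terms with $W$ are absent if $W=0$. By the choice of $a$, we have $N^{1/3}(kw_kT)^{2/3}\le\Psi$ for all $k>a$. Also $W\le\log_2N\cdot\max_{k>a}kw_k$. Hence $\C(T)\le4\Psi\log_2N$.

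\textbf{Lower estimate.} For $i\ge0$, let band $i$ consist of the $n_i$ slots with $2^{-i-1}<w_k\le2^{-i}$, and put
\[
\Psi_i=\min\{\sqrt{n_iNT},\;N^{1/3}(n_i2^{-i}T)^{2/3}\}.
\]
If $k$ attains the maximum in $\Psi$, then $kw_kT\ge N$, so $w_k\ge1/T$. The first $k$ slots thus lie in at most $\log_2(2T)$ bands, and the largest of these bands has $\Psi_i\ge\Psi/\log_2(2T)$.

Now let $i$ maximize $\Psi_i$, and write $n=n_i$, $x=2^{-i}$. From $\Psi_i\ge\Psi_0\ge N$ we get $nxT\ge N$. Maximality also implies $n_{i-1}\le n$ (if $i\ge1$) and $n_{i'}2^{-i'}\le nx$ for $i'>i$, since otherwise both terms of the minimum would be larger for the other band. So the bands with indices at least $i-1$ have total precision at most $4nx^2+2nx^2=6nx^2$.

Let $b$ be the number of slots in the bands before band $i$. Let $J_1$ consist of $b$ arms, with height $1$ and radius $0$ (omit it if $b=0$). Let $J_2$ consist of the other $N-b\ge N/2$ arms, with height $1/2$ and radius
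\[
g=\min\Bigl\{\Bigl(\frac N{24nx^2T}\Bigr)^{1/2},\Bigl(\frac N{16DT}\Bigr)^{1/3}\Bigr\},\qquad\text{where }\ D=D(K_2).
\]
The first $n$ slots of $K_2$ form band $i$ and the last $n$ are empty. Thus $D\ge nx/2$, which gives $g\le1/2$, so this is a staircase.

For any list, $2\reg_\ell(\pi)=f_\pi(J_1)$ is at least the sum of $w_k-w_{b+1}$ over the slots $k\le b$ occupied by $J_2$. In the bands with indices at most $i-2$, we have $w_k-w_{b+1}\ge w_k/2\ge q_k/2$. Consequently $\bar q_2(\pi)\le(12nx^2+8\reg_\ell(\pi))/N$. By the choice of $g$, every list has $\Gamma_T(\mathcal S,\pi)\ge gD/2$. Finally, $D\ge nx/2$ gives $\C(T)\ge TgD/2\ge\Psi_i/20$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:optimism}.}
Let $k\ge1$ be the integer part of the minimum in the statement, $a=\lfloor k/2\rfloor$, and $r=k-a$. Give the parameter $1$ to a fixed set $G$ of $a$ arms. The set $J$ of the other arms has parameter $0$, increased by $\gamma\le1/2$ on a marked set as in Lemma~\ref{lem:hidden}. Since $a+h\ge m\ge k$, we have $r\le h$, and $v_r-v_{h+1}=k^{-\beta}$ in Lemma~\ref{lem:level}(iii).

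An arm $j\in J$ in one of the first $a$ slots precedes some arm of $G$. Under Equation~\ref{eq:opt}, this requires $U_t(j)\ge1$ and hence $I_t(j)\le4\lambda$. Modify the strategy as follows: as soon as it is about to put an arm of $J$ with $I_t(j)>4\lambda$ into the first $a$ slots, it switches permanently to a fixed list with $G$ on top. On each of our instances, the two strategies play identically with probability at least $11/12$.

Under the modified strategy, each arm of $J$ collects information at most $4\lambda+1\le5\lambda$ from the first $a$ slots. The other slots have total precision at most $2(a+1)^{1-2\beta}\le4^\beta k^{1-2\beta}$. Since $|J|\ge N/2$ and $\lambda\le k^{1-2\beta}T/N$, Lemma~\ref{lem:hidden} applies with $\nu\le\nu_0:=4^{\beta+1}k^{1-2\beta}T/N$. Take $\gamma=(12\nu_0)^{-1/2}\le1/2$. Then $\E^1M_t\ge r'/6$ for the modified strategy. As $0\le M_t\le r'$, the original strategy has $\E^1M_t\ge r'/12\ge k/48$. By Lemma~\ref{lem:level}(i) and (iii), its expected regret under $P^1$ is at least
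\[
\frac{T\gamma k^{1-\beta}}{48}=\frac{\sqrt{kNT}}{48\sqrt{12}\cdot2^{\beta+1}}.
\]
It remains to note that $k$ is at least half of the minimum in the statement.\qed

\section{Nearly Minimax Optimal Algorithm}\label{sec:alg}
At each step, our algorithm turns its confidence intervals into a staircase and plays a list that minimizes $\Gamma_\tau$. By Equation~\ref{eq:C}, such a list either has small regret or collects much useful information, and we show that the second case cannot last long. Put
\[
\kappa=32\ln(2NT),\qquad L=\lfloor\log_2T\rfloor+1,\qquad\eta=1/(2700\kappa L^2).
\]

\textbf{Confidence intervals.} Let $\bar Y_t(j)=I_t(j)^{-1}\sum_{s<t}\sqrt{q_{k_s}}\,Y_{s,k_s}$, where $k_s=\pi_s^{-1}(j)$. While $I_t(j)<1$, let $B_t(j)=[0,1]$. Afterwards, let $B_t(j)$ be the intersection of $B_{t-1}(j)$ with the closed interval of length $\sqrt{\kappa/I_t(j)}$ centered at $\bar Y_t(j)$. If the intersection is empty, take one point of $B_{t-1}(j)$ instead. The intervals are nested, and the length of $B_t(j)$ is at most
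\[
\epsilon_t(j)=\min\{1,\sqrt{\kappa/I_t(j)}\}\ge T^{-1/2}.
\]
Let $\hat\mu_t(j)$ be the midpoint of $B_t(j)$.

\textbf{Uncertainty at a level.} For real $y$, put
\[
\rho_t(y)=\max_j\bigl(\epsilon_t(j)-\tfrac12\dist(y,B_t(j))\bigr)_+.
\]
This function is $\frac12$-Lipschitz in $y$ and nonincreasing in $t$. Suppose that $a$ of the intervals $B_t(j)$ lie strictly above $y+\rho_t(y)$ and $N-b$ of them lie strictly below $y-\rho_t(y)$. We define
\[
\phi_t(y)=D(\{a+1,\dots,b\}),\qquad\Phi_t=\int_0^1\phi_t(y)\,dy.
\]
Both counts can only grow with time, so $\phi_t(y)$ is nonincreasing in $t$.

Arm $j$ is \emph{near} $y$ at step $t$ if $\dist(y,B_t(j))\le2\epsilon_t(j)$. It is then near $y$ at all earlier steps as well. If no arm is near $y$, then $\rho_t(y)=\phi_t(y)=0$. Otherwise, the \emph{scale} $d_t(y)$ is the smallest power of two that is at least $\epsilon_t(j)$ for all arms near $y$. It belongs to $\{1,\frac12,\dots,2^{1-L}\}$, and $\rho_t(y)\le d_t(y)$.

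\textbf{Cells.} A \emph{cell} is an interval $c=[zd,(z+1)d)\subseteq[0,1)$, where $z$ is an integer and $d=|c|$ is one of the $L$ scales. Its \emph{weight} $\omega_t(c)$ is the integral of $\phi_t$ over $\{y\in c:d_t(y)=|c|\}$. The weights of all cells sum to $\Phi_t$. The \emph{segment} of $c$ is $Z_c=[(z-3)d,(z+4)d]\cap[0,1]$, and its half-length $g_c$ lies between $|c|/2$ and $7|c|/2$. We divide the cells into $8L$ \emph{classes} according to $d$ and $z\bmod8$. Within a class, the segments are disjoint.

Let $J_t(c)=\{j:\hat\mu_t(j)\in Z_c\}$, and let $D_t(c)$ be the spread of the slots these arms occupy when all arms are sorted by $\hat\mu_t$. We claim that
\begin{equation}\label{eq:cell}
\text{if $y\in c$ and $d_t(y)=|c|$, then $J_t(c)$ contains all arms near $y$, and $\phi_t(y)\le D_t(c)$.}
\end{equation}
Indeed, $J_t(c)$ contains all arms with $|\hat\mu_t(j)-y|\le3|c|$, and an arm near $y$ has $|\hat\mu_t(j)-y|\le\frac52\epsilon_t(j)\le\frac52|c|$. Next, if $B_t(j)$ meets $[y-\rho_t(y),y+\rho_t(y)]$, then $\epsilon_t(j)\le\frac32\rho_t(y)$ by the definition of $\rho_t$. So $|\hat\mu_t(j)-y|\le\frac74\rho_t(y)$ and $j\in J_t(c)$. Hence every arm with midpoint above $Z_c$ is counted in $a$, and every arm with midpoint below $Z_c$ is counted in $N-b$. The slots of $J_t(c)$ therefore include $\{a+1,\dots,b\}$, which proves the claim.

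By Equation~\ref{eq:cell}, the ratio $\theta_t(c)=\omega_t(c)/(2g_cD_t(c))$ is at most $1$. We set $\theta_t(c)=0$ if $\omega_t(c)=0$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} At each step $t=1,\dots,T$:
\begin{enumerate}
\item Select a class of cells with the largest total weight.
\item Draw $u_t$ uniformly from $(0,1)$. A cell $c$ of the selected class is \emph{active} if $\theta_t(c)>u_t$.
\item Form the staircase $\mathcal S_t$ in which each active cell gives the group $J_t(c)$ with the segment $Z_c$, and each remaining arm $j$ is a separate group with height $\hat\mu_t(j)$ and radius $0$.
\item Find a list minimizing $\Gamma_{\tau_t}(\mathcal S_t,\cdot)$, where $\tau_t=\eta tu_t$.
\item Shuffle each group uniformly among the slots it received, and play the resulting list $\pi_t$.
\end{enumerate}}}
\medskip

Line~4 maximizes $\sum_k(w_k\ell_{\pi(k)}+q_k\alpha_{\pi(k)})$, where $\ell$ is the vector of heights, $\alpha_j=\tau_tg_c^3D_t(c)/|J_t(c)|$ for an arm in the group of an active cell $c$, and $\alpha_j=0$ otherwise. Thus each arm has one score for the value of a slot and another for its precision, and the list is a maximum-weight matching. The functions $\phi_t$ and $d_t$ are piecewise constant with $O(N)$ pieces, and $O(N)$ cells have positive weight, so a step takes polynomial time.

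\begin{theorem}\label{th:upper}
There is a universal constant $c_0$ such that, for all slots and every $T\ge1$, Algorithm~1 satisfies
\[
\sup_\mu\Reg_T(\mu)\le c_0\,\C(T)\ln^{5/2}(2NT).
\]
\end{theorem}

\noindent\textbf{Proof.}
We use two properties of $\C$:
\begin{equation}\label{eq:mono}
\C(\tau)/\sqrt\tau\ \text{ is nondecreasing in }\tau,\qquad\C(T)\ge\C(1)\ge\tfrac38D_0.
\end{equation}
For the first, let $\tau<\tau'$ and multiply all radii of a staircase $\mathcal S$ by $\sqrt{\tau/\tau'}$. Since $\reg_\ell\ge0$, the new staircase $\mathcal S'$ satisfies $\Gamma_{\tau'}(\mathcal S',\pi)\ge\sqrt{\tau/\tau'}\,\Gamma_\tau(\mathcal S,\pi)$. For the second, take one group with height and radius $1/2$.

Let $\bar q_t(c)$ be the average precision that $\pi_t$ gives to $J_t(c)$, and let $\ell$ be the vector of heights of $\mathcal S_t$. We write $\Gamma_{\tau_t}(\mathcal S_t,\pi_t)=X_t-\Delta_t$, where
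\[
X_t=\reg_\ell(\pi_t)+\sum_{c\text{ active}}g_cD_t(c),\qquad
\Delta_t=\tau_t\sum_{c\text{ active}}g_c^3D_t(c)\,\bar q_t(c).
\]
The theorem follows from three estimates, each valid for every $\mu$.
\begin{itemize}
\item \textit{Step A.} $\Reg_T(\mu)\le\E\sum_t(8X_t+\Phi_t)+D_0$.
\item \textit{Step B.} $\E\Phi_t\le16L\,\E X_t$ for each $t$, and $\E\sum_t(X_t-\Delta_t)\le4\C(T)/\sqrt\eta$.
\item \textit{Step C.} $\E\sum_t\Delta_t\le84\eta\kappa L\,\E\sum_t\Phi_t+D_0$.
\end{itemize}
Indeed, $X=\E\sum_tX_t$ is finite, and Steps B and C give
\[
X\le4\C(T)/\sqrt\eta+1344\eta\kappa L^2X+D_0.
\]
The coefficient of $X$ on the right is below $1/2$, so $X\le8\C(T)/\sqrt\eta+2D_0$. By Steps A and B and Equation~\ref{eq:mono}, $\Reg_T(\mu)\le(8+16L)X+D_0=O(L^2\sqrt\kappa)\,\C(T)$.\qed

\medskip
Below we use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $x$ with probability at most $1/x$.

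\medskip
\noindent\textbf{Proof of Step A.}
Fix $j$ and let $V_t=\sum_{s<t}\sqrt{q_{k_s}}\,\xi_{s,k_s}$, so that $\bar Y_t(j)-\mu_j=V_t/I_t(j)$. For each real $x$, the process $\exp(xV_t-x^2I_t(j)/2)$ is a martingale. Apply Ville's inequality with $x=\pm\frac14\sqrt{\kappa2^{-i}}$. The probability that, at some step, $2^i\le I_t(j)<2^{i+1}$ and $|V_t|>\frac12\sqrt{\kappa I_t(j)}$ is then at most $2e^{-\kappa/16}$. Take a union bound over $j$ and $0\le i<L$. With probability at least $1-1/T$, we have $\mu_j\in B_t(j)$ for all $j$ and $t$. The complementary event contributes at most $D_0$ to the regret by Lemma~\ref{lem:level}(ii).

Now assume that all intervals are correct, and drop the index $t$. For every $y$,
\[
\{\hat\mu>y+\rho(y)\}\subseteq\{\mu>y\}\subseteq\{\hat\mu>y-\rho(y)\}.
\]
To see this, note that if $y\notin B(j)$, then $\mu_j$ and $\hat\mu(j)$ are on the same side of $y$. If $y\in B(j)$, then $|\hat\mu(j)-y|<\epsilon(j)\le\rho(y)$, so $j$ is in the last set and not in the first. With $a,b$ as in the definition of $\phi(y)$, the first set has at least $a$ elements and the last has at most $b$. Lemma~\ref{lem:level}(ii) gives
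\[
f_\pi(\{\mu>y\})\le f_\pi(\{\hat\mu>y+\rho(y)\})+f_\pi(\{\hat\mu>y-\rho(y)\})+\phi(y).
\]
The maps $y\mapsto y\pm\rho(y)$ are piecewise linear with slopes at least $1/2$. Integrating over $[0,1]$ and changing variables, we get $\reg_\mu(\pi)\le4\reg_{\hat\mu}(\pi)+\Phi$.

It remains to show that $\reg_{\hat\mu}(\pi)\le2X_t$. Outside the active segments, $\{\hat\mu>y\}=\{\ell>y\}$. For an active cell $c$, let $G$ be the set of arms with midpoints above $Z_c$, and let $H=G\cup J(c)$. Inside $Z_c$ we have $G\subseteq\{\hat\mu>y\}\subseteq H$, whereas $\{\ell>y\}$ equals $G$ on one half of $Z_c$ and $H$ on the other. By Lemma~\ref{lem:level}(ii),
\[
\int_{Z_c}f_\pi(\{\hat\mu>y\})\,dy\le2g_c\bigl(f_\pi(G)+f_\pi(H)+D_t(c)\bigr)=2\int_{Z_c}f_\pi(\{\ell>y\})\,dy+2g_cD_t(c).
\]
Summing over the active cells and adding the remaining levels finishes the proof.\qed

\medskip
\noindent\textbf{Proof of Step B.}
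Given the past, a cell of the selected class is active with probability $\theta_t(c)$. The conditional expectation of $\sum_{c\text{ active}}g_cD_t(c)$ is therefore half the weight of this class, which makes it at least $\Phi_t/(16L)$. This proves the first claim.

The shuffle in line~5 does not change $\Gamma_{\tau_t}$. Since $\tau_t\le T$, Equations~\ref{eq:C} and~\ref{eq:mono} give
\[
X_t-\Delta_t\le\frac{\C(\tau_t)}{\tau_t}\le\frac{\C(T)}{\sqrt{\eta\,t\,u_tT}}.
\]
The second claim follows from $\E u_t^{-1/2}=2$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.\qed

\medskip
\noindent\textbf{Proof of Step C.}
An active cell satisfies $u_tg_cD_t(c)\le\omega_t(c)/2$ and $g_c^2/2\le7|c|^2$. Hence
\begin{equation}\label{eq:delta}
\Delta_t\le7\eta t\sum_{c\text{ active}}\omega_t(c)\,|c|^2\,\bar q_t(c).
\end{equation}
In particular, $\sum_t\Delta_t\le T^2D_0$ always holds.

Let $x_t(j)\in[0,1]$ be the precision of the slot of arm $j$ at step $t$, and let $\bar x_t(j)$ be its average over the group of $j$ in $\mathcal S_t$. Given everything before the shuffle, $x_t(j)$ has mean $\bar x_t(j)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\bar x_s(j)/2-x_s(j))$ is a supermartingale. By Ville's inequality, outside an event of probability at most $Ne^{-\kappa}\le T^{-2}$,
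\begin{equation}\label{eq:shuffle}
\sum_{s\le t}\bar x_s(j)\le2I_{t+1}(j)+2\kappa\qquad\text{for all $j$ and $t$}.
\end{equation}
The exceptional event contributes at most $D_0$ to $\E\sum_t\Delta_t$. From now on we assume Equation~\ref{eq:shuffle}.

Fix a cell $c$ and a level $y\in c$. Let $\mathcal T(y,c)$ be the set of steps at which $c$ is active and $d_t(y)=|c|$. Suppose it is nonempty, with last element $t^*$. By the definition of the scale, some arm $j$ is near $y$ at step $t^*$ and has $\epsilon_{t^*}(j)>|c|/2$, so $I_{t^*}(j)<4\kappa/|c|^2$. The same arm was near $y$ at all earlier steps. By Equation~\ref{eq:cell}, it belongs to $J_t(c)$ for every $t\in\mathcal T(y,c)$, and then $\bar q_t(c)=\bar x_t(j)$. Equation~\ref{eq:shuffle} yields
\[
|c|^2\sum_{t\in\mathcal T(y,c)}\bar q_t(c)\le|c|^2\bigl(8\kappa/|c|^2+2+2\kappa\bigr)\le12\kappa.
\]
As $\phi_t(y)$ is nonincreasing in $t$, we also have $t\phi_t(y)\le\sum_{s\le T}\phi_s(y)$. Each level lies in $L$ cells. Substituting the definition of $\omega_t(c)$ into Equation~\ref{eq:delta}, we conclude that
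\[
\sum_t\Delta_t\le7\eta\int_0^1\sum_{c\ni y}|c|^2\sum_{t\in\mathcal T(y,c)}t\phi_t(y)\,\bar q_t(c)\,dy\le84\eta\kappa L\sum_{s\le T}\Phi_s.
\]
Taking expectations proves the claim.\qed

\section{Conclusion}
For non-equivalent plays with known Gaussian slots, the quantity $\C(T)$ gives the minimax regret at every horizon, with a gap of $O(\log N\cdot\log^{5/2}(NT))$ between the two bounds. The choice of the slot for exploration, which affects only the coefficient of $\log T$ in~\cite{VG}, changes the exponent of $T$ at finite horizons, and optimistic ranking does not attain the optimal exponent. We have not removed the logarithmic gap, and Theorem~\ref{th:optimism} does not cover Thompson sampling. The case of unknown values and precisions also remains open.

\end{document}
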